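# Estimating Function-Valued Processes with Nonstationary Matérn Covariance Structure: Minimax Rates under Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent Gaussian surfaces on $[0,1]^Q$, $Q\ge2$, each observed with noise at $n$ uniformly distributed points. Their covariance function has the convolution-based nonstationary Matérn form, with known smoothness $\nu$, unit variance, and a $\beta$-Hölder varying anisotropy matrix, $\beta>\max(2\nu,\nu+Q/2)$. The mean is bounded, and is known if $N=1$. With $m=n^{Q/(2\nu+Q)}$, we show that for all $N\ge1$ and $n\ge2$ the squared $L^2$ minimax rate for the anisotropy matrix and the covariance function is
$$\min\Big\{(Nm)^{-\frac{2\beta}{2\beta+Q}},\ N^{-1}m^{-\frac{2\nu}{2\nu+Q}}\Big\}+(Nn)^{-\frac{2\beta}{2\beta+Q}}.$$
Under an eigenvalue gap condition, the same rate holds for a fixed eigensurface. If also $\beta\ge2\nu+5Q/4$, its eigenvalue has minimax rate $(Nm)^{-1/2}$ and, for known mean and $N\ge2$, its score has minimax rate $n^{-1/2}+(Nm)^{-1/2}$. We also treat finite-dimensional spline models, and determine the cost of an unknown variance function for $Q=2,3$.

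*Keywords:* Fixed-domain asymptotics; Functional principal components; Gaussian process; Minimax rate; Varying anisotropy

## 1 Introduction

Multidimensional functional data are noisy measurements of random surfaces defined on a domain $\mathcal T\subset\mathbb R^Q$. Their principal component analysis requires the covariance function $k$, its eigenvalues $\lambda_j$ and eigensurfaces $\phi_j$, and the scores $\xi_j$. Since $k$ has $2Q$ arguments, some structure is usually imposed on it. Konzen, Shi & Wang (2019) use the nonseparable, nonstationary construction of Higdon et al. (1999) and Paciorek & Schervish (2006), which is driven by a varying anisotropy matrix $A(t)$.

Theorem 2 of Konzen et al. (2019) gives the rate $\{\log(n)/n\}^{1/2}$ for these four quantities from $n$ observations. It concerns a finite-dimensional parameter, although $A(\cdot)$ is meant to be nonparametric. It assumes that the mean can be estimated at that rate, and its condition C3 assumes that the likelihood score divided by $\sqrt n$ has a nondegenerate normal limit. No lower bound is given. We shall see that C3 fails at stationary members of the Matérn model when one surface is observed with noise on a fixed domain.

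Sharper results come from two lines of work. In functional data analysis, $N$ curves or surfaces are each observed at $n$ points (Hall et al. 2006; Cai & Yuan 2011; Wang et al. 2022). For a general covariance function of smoothness $\beta$ on $[0,1]^2$, Yan & Yao (2026) obtain the squared minimax rate $N^{-1}+(Nn^2)^{-\beta/(\beta+1)}$, together with minimax rates for eigenfunctions. Lin & Wang (2022) combine a nonparametric variance function with a parametric correlation function. These bounds on the squared error do not fall below $N^{-1}$, however large $n$ is.

In fixed-domain asymptotics there is a single realization. For stationary Matérn fields with noise, the microergodic parameter is estimated at rate $m^{-1/2}$, where $m=n^{Q/(2\nu+Q)}$. See Tang et al. (2021) and, for an efficiency theory that allows anisotropy, Castruccio (2026) and the references therein. For varying parameters, Anderes & Chatterjee (2009) prove consistency in a deformation model, and Anderes & Stein (2011) develop local likelihood. The closest sharp result is that of Munk & Schmidt-Hieber (2010a,b), who obtain the rate $n^{-\beta/(4\beta+2)}$ for a varying scale multiplying one noisy Brownian path.

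In this paper, we determine minimax rates jointly in $N$ and $n$ for the nonstationary Matérn model with known smoothness, unit variance, a uniform random design, and a sufficiently smooth nonparametric $A(\cdot)$. No condition on the likelihood is assumed, and no logarithm is lost. The rate for $k$ and $\phi_j$ has three regimes. Two of them correspond to the two lines of work above. In the intermediate regime, which to our knowledge is new, the rate is polynomially faster than either line suggests. It is attained by learning the low frequencies of $A$ from local quadratic variations, and its high frequencies from covariances with a few fixed averages of the process.

Section 2 introduces the model and the estimator. Section 3 describes the decomposition and states the theorems, and Section 4 discusses their limits. Complete proofs are in the Supplementary Material that follows.

## 2 Function-valued Processes with Nonstationary Matérn Covariance Structure

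### 2.1 Process Model

Let $\mathcal T=[0,1]^Q$, with interior $\mathcal T^\circ$. We observe $(T_{il},Y_{il})$, where
$$Y_{il}=\mu(T_{il})+f_i(T_{il})+\varepsilon_{il},\qquad i\le N,\quad l\le n,$$
and $f_i\sim GP(0,k)$.

**(A1)** $Q\ge2$, $N\ge1$ and $n\ge2$. The $T_{il}$ are uniform on $\mathcal T$, and $\varepsilon_{il}\sim N(0,\sigma_\varepsilon^2)$ with fixed unknown $\sigma_\varepsilon>0$. All $f_i,T_{il},\varepsilon_{il}$ are independent. The mean is measurable with $|\mu|\le R$. It is known if $N=1$, and may be unknown otherwise.

We write $\|\cdot\|$ for $L^2$ norms, $H^\gamma$ for the Sobolev space on $\mathcal T$, and $H^{-\gamma}$ for its dual. The space $C^\gamma$ consists of functions whose derivatives of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$. Constants in $\lesssim$, $\asymp$ and $O_p$ never depend on $N$, $n$, $\mu$ or the member of the parameter class.

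### 2.2 Nonstationary Covariance Functions

Let $g_\nu(x)=2^{1-\nu}x^\nu K_\nu(x)/\Gamma(\nu)$ be the Matérn correlation function, $\nu>0$. Put $\theta(t)=A(t)^{-1}$. The covariance function is $k_\theta(t,t')=F(\theta(t),\theta(t'),t-t')$, where, with $\bar S=(S+S')/2$,
$$F(S,S',h)=|S|^{1/4}|S'|^{1/4}|\bar S|^{-1/2}g_\nu\big(\sqrt{h^\top\bar S^{-1}h}\big).$$
Here $|S|$ is the determinant. This is the model of Konzen et al. (2019) with $\sigma(t)\equiv1$, as in their second simulation study and their wind application. Unknown $\sigma(\cdot)$ is treated in Theorem 4. We write $C_\theta$ for the covariance operator, and set
$$s=\nu+Q/2,\qquad m=n^{Q/(2s)},\qquad K_*=m^{1/(2s)}.$$

**(A2)** The constants $\nu,\beta,R$ are known, $\beta>\max(2\nu,s)$, and $\theta$ belongs to
$$\Theta=\Theta(R)=\{\theta:\ \theta(t)\text{ symmetric},\ \theta(t)\succeq R^{-1}I_Q,\ \|\theta\|_{C^\beta}\le R\}.$$
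The radius $R>1$ is large enough that $\Theta$ contains a $C^\beta$-neighborhood of a constant matrix $S_0$.

The class $\Theta$ is convex, and compact in the uniform norm. On it, $\|A-A'\|\asymp\|\theta-\theta'\|$.

### 2.3 Model Learning

Following Yao et al. (2005), we use products of distinct measurements. If $N\ge2$, form $\lfloor N/2\rfloor$ disjoint pairs $(i,i')$ of surfaces, and for each pair define the signed measures
$$V_l=(Y_{il}\delta_{T_{il}}-Y_{i'l}\delta_{T_{i'l}})/\sqrt2 .$$
If $N=1$, put $V_l=\{Y_{1l}-\mu(T_{1l})\}\delta_{T_{1l}}$. For $g\in L^2(\mathcal T^2)$, let $U(g)$ be
$$\frac1{n(n-1)}\sum_{l\ne l'}\iint g\,dV_l\,dV_{l'},\tag{1}$$
averaged over the pairs when $N\ge2$. It is unbiased for $\langle g,k_\theta\rangle$.

Fix an integer $d>\beta+2$. Let $(b_l)_{l\ge1}$ be a sufficiently regular orthonormal boundary-corrected wavelet basis of $L^2(\mathcal T)$, ordered by resolution (Cohen et al. 1993). Put $w_l=l^{1/Q}$, and let $P_K$ project onto the span of $\{b_l:w_l\le K\}$. We use only the properties
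$$\|v\|_{H^\gamma}^2\asymp\sum_l w_l^{2\gamma}\langle v,b_l\rangle^2\quad(|\gamma|\le d),\qquad \|(1-P_K)v\|\lesssim K^{-\beta}\|v\|_{C^\beta}.\tag{2}$$
For $D$ a power of two, $\Pi_D$ denotes averaging over the dyadic cubes of side $1/D$. Let $L$ be the smallest power of two that is at least $n^{1/(2s)}$. For a dyadic cube $I=t_I+\mathcal T/L$, put $\psi_I(t)=L^Q\psi(L(t-t_I))$.

Let $\mathcal D$ be the span of the derivatives of order $d$ of functions in $C_c^\infty(\mathcal T^\circ)$. Lemma 4 below supplies finitely many $\zeta\in C_c^\infty(\mathcal T^\circ)$, finitely many $\psi\in\mathcal D$, and a constant $c_*$, all depending only on $Q,\nu,\beta,R$. Define the vector-valued functions
$$u_\theta=(C_\theta\zeta)_\zeta,\qquad q_\theta(t)=\big(L^{2\nu}\langle\psi_I,C_\theta\psi_I\rangle\big)_\psi\quad(t\in I).$$
The second is the mean of a local quadratic variation in the spirit of Istas & Lang (1997). Their empirical versions are given by $\langle\hat u,b_l\rangle=(U(b_l\otimes\zeta))_\zeta$ and by $\hat q=(L^{2\nu}U(\psi_I\otimes\psi_I))_\psi$ on $I$.

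The estimator has one tuning parameter $H\ge1$. Let $K=\min(H,K_*)$, and let $D$ be the smallest power of two that is at least $c_*(K+1)$. Since $K_*=o(L)$, there is a constant $n_0$ such that $D\le L$ for all $n\ge n_0$. For such $n$, put
$$Z(\theta')=\big((P_H-P_K)(\hat u-u_{\theta'}),\ \Pi_D(\hat q-q_{\theta'})\big).\tag{3}$$
For $n<n_0$, take $K=0$ instead and omit the second component. The estimator $\hat\theta$ is a measurable minimizer of $\|Z(\theta')\|$ over the parameter class under consideration, which is $\Theta$ or a closed subset of it.

## 3 Decomposition of Function-valued Processes

### 3.1 Eigenvalues, Eigensurfaces and Scores

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and orthonormal eigensurfaces of $C_\theta$. The $j$-th score of the first surface is $\xi_j=\langle f_1,\phi_j\rangle$. Let $(\hat\lambda_j,\hat\phi_j)$ be the corresponding eigenpair of $C_{\hat\theta}$. When $\mu$ is known, put
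$$\hat\xi_j=n^{-1}\sum_{l}\{Y_{1l}-\mu(T_{1l})\}\hat\phi_j(T_{1l}).\tag{4}$$
Eigensurfaces and scores are compared up to sign. Statements about the $j$-th component use the following condition.

**(A3)** The index $j$ and $\kappa>0$ are fixed. The parameter class is restricted to those $\theta$ with $\min_{i\ne j}|\lambda_i-\lambda_j|\ge\kappa$, and this inequality is strict at $S_0$.

### 3.2 Asymptotic Theory

Errors of functions are measured in $L^2$. We call $a_{N,n}$ a *lower bound* if there is $c>0$ such that, for all $N,n$ and every estimator, the error is at least $ca_{N,n}$ with probability at least $c$ at some member of the class. It is the *minimax rate* if, in addition, some estimator has error $O_p(a_{N,n})$ uniformly over the class and over $N,n$. Define
$$r_{N,n}^2=\min\Big\{(Nm)^{-\frac{2\beta}{2\beta+Q}},\ N^{-1}m^{-\nu/s}\Big\}+(Nn)^{-\frac{2\beta}{2\beta+Q}}.$$

**Theorem 1.** *Under (A1) and (A2), $r_{N,n}$ is the minimax rate for $A$ and for $k$. Under (A3) in addition, it is the minimax rate for $\phi_j$. It is attained by $\hat\theta^{-1}$, $k_{\hat\theta}$ and $\hat\phi_j$, with $H=(Nm)^{1/(2\beta+Q)}$ if this number is at most $K_*$, and $H=(Nn)^{1/(2\beta+Q)}$ otherwise. Under (A3) we also have $|\hat\lambda_j-\lambda_j|=O_p(r_{N,n})$ and, for known $\mu$, $|\hat\xi_j-\xi_j|=O_p(n^{-1/2}+r_{N,n})$.*

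For example, if $Q=2$, $\nu=1$ and $\beta=3$, then
$$r_{N,n}^2\asymp\begin{cases}N^{-3/4}n^{-3/8},&N\le n^{1/2},\\ N^{-1}n^{-1/4},&n^{1/2}\le N\le n^2,\\ (Nn)^{-3/4},&N\ge n^2.\end{cases}$$
At $N=n$ this is $n^{-5/4}$. The usual functional data benchmark $N^{-1}$ gives $n^{-1}$, and the nonparametric rate for the pooled effective sample size $Nm$ gives $n^{-9/8}$.

The regimes reflect Lemma 5, which bounds the information about an oscillation of $A$ at frequency $K$ by $N\min(n,m+K^{2s})$. The term $K^{2s}$ appears because, in a convolution model, an oscillation of $A$ produces an oscillation of the sample path itself.

Eigenvalues and scores admit sharper bounds after one Gauss–Newton correction, which is defined in Section S5.

**Theorem 2.** *Suppose (A1)–(A3) hold and $\beta\ge2\nu+5Q/4$. The minimax rate for $\lambda_j$ is $(Nm)^{-1/2}$. If $\mu$ is known and $N\ge2$, the minimax rate for $\xi_j$ is $n^{-1/2}+(Nm)^{-1/2}$.*

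We next turn to finite-dimensional models. Consider a closed subset $\Theta'\subset\Theta$ on which
$$\|\theta-\theta'\|_{C^\beta}\lesssim\|\theta-\theta'\|.\tag{5}$$
For instance, let the unconstrained spherical parameters of $A$ be combinations of finitely many B-splines of class $C^\beta$, with coefficients in a compact set. Then (5) holds, since that parametrization is a diffeomorphism and all norms on the spline space are equivalent.

**Theorem 3.** *Suppose (A1), (A2) and (5) hold, and let $H$ be a sufficiently large constant. Uniformly over $\Theta'$,*
$$\|\hat\theta-\theta\|+\|k_{\hat\theta}-k_\theta\|=O_p\{(Nm)^{-1/2}\}.$$
*Under (A3), and with known $\mu$ for the score,*
$$|\hat\lambda_j-\lambda_j|+\|\hat\phi_j-\phi_j\|=O_p\{(Nm)^{-1/2}\},\qquad|\hat\xi_j-\xi_j|=O_p\{n^{-1/2}+(Nm)^{-1/2}\}.$$
*Suppose $\Theta'$ contains a curve through $S_0$ that is differentiable there in $C^\beta$. Each rate is minimax if the corresponding quantity ($\phi_j$ in the case of the score) has nonzero derivative at $S_0$ along the curve.*

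This is the direct counterpart of Theorem 2 of Konzen et al. (2019). For bounded $n$, the rate for $k$, $\lambda_j$ and $\phi_j$ is the inverse square root of the total number of observations, with no logarithm and no estimate of the mean.

For $N=1$, Lemma 5(a) shows that the Fisher information at $S_0$ along any such curve is $O(m)=o(n)$. The likelihood score divided by $\sqrt n$ therefore tends to zero, and their condition C3 fails. By Theorem 3, no estimator attains $\{\log(n)/n\}^{1/2}$ uniformly along a curve on which $k$ has nonzero derivative.

The last theorem shows that, in dimensions two and three, the gain over $N^{-1/2}$ is lost when the variance is unknown.

**Theorem 4.** *Suppose (A1) and (A2) hold, but $k(t,t')=\sigma(t)\sigma(t')k_\theta(t,t')$ with unknown $\sigma$ satisfying $\sigma\ge R^{-1}$ and $\|\sigma\|_{C^\beta}\le R$. Then $\sigma$, $A$ and $k$ can be estimated with error $O_p\{N^{-1/2}+(Nn)^{-\beta/(2\beta+Q)}\}$. For $Q=2,3$, this is the minimax rate for $A$ and for $k$.*

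## 4 Discussion

The theorems replace an assumption on the likelihood by conditions on the model, allow a nonparametric anisotropy matrix, and supply matching lower bounds. They concern the Matérn family with known $\nu$ and independent uniform designs. Common grids and the squared exponential kernel are not covered.

The estimator is a minimum distance estimator, not the empirical Bayes estimator. It uses $\beta$, its test functions come from a compactness argument, and we make no claim about its computational cost. We leave open the exact rate for unknown $\sigma$ when $Q\ge4$. In the nonparametric class we also leave open the exact rates for eigenvalues and scores when $\beta<2\nu+5Q/4$, and for scores when $N=1$.

# Supplementary Material: Proofs

## S1 Preliminary Lemmas

Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The Matérn spectral representation gives
$$F(S,S',h)=\int e^{i\omega^\top h}p(S,S',\omega)\,d\omega,\qquad p=c_0|S|^{1/4}|S'|^{1/4}(1+\omega^\top\bar S\omega)^{-s},$$
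with $c_0>0$. On compact sets of positive definite matrices, every derivative of $p$ in $(S,S')$ is $O(\langle\omega\rangle^{-2s})$.

Let $G_\theta(t,t')=\partial_1F(\theta(t),\theta(t'),t-t')$, a linear form on symmetric matrices. It is bounded, continuous, and Lipschitz in $\theta$ for the uniform norm. With $\delta=\theta-\theta'$ and $\theta_\tau=\theta'+\tau\delta$,
$$k_\theta-k_{\theta'}=\int_0^1\dot k_{\theta_\tau}[\delta]\,d\tau,\qquad\dot k_\theta[\delta](t,t')=G_\theta(t,t')\delta(t)+G_\theta(t',t)\delta(t').\tag{S1}$$

We use two standard facts. Multiplication by a $C^\beta$ function is bounded on $H^{\pm s}$, because $\beta>s$. Composition with a smooth function is Lipschitz on $\Theta$ in $C^\gamma$, $0<\gamma\le\beta$, with a constant controlled by finitely many derivatives of that function. Since $R$ is arbitrary, all deterministic bounds also hold on $\Theta(2R)$.

**Lemma 1.** *Uniformly over $\Theta$:*

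*(a) The operators with kernels $k_\theta(t,t')$ and $G_\theta(t',t)$ are bounded from $H^{-s}$ to $H^s$.*

*(b) For fixed $\zeta\in C_c^\infty(\mathcal T^\circ)$, $\|\int G_\theta(\cdot,t')\zeta(t')dt'\|_{C^\beta}\lesssim1$ and $\|(C_\theta-C_{\theta'})\zeta\|_{C^\beta}\lesssim\|\delta\|_{C^\beta}$.*

*Proof.* We separate variables by the device of Coifman & Meyer (1978). Multiply $p$ by a smooth cutoff in $(S,S')$ that is compactly supported in the positive definite pairs and equals one near the admissible values. Expanding in a Fourier series on a large box gives
$$k_\theta(t,t')=\sum_{\alpha,\alpha'}e_\alpha(\theta(t))\,\check p_{\alpha\alpha'}(t-t')\,e_{\alpha'}(\theta(t')).\tag{S2}$$
Here the $e_\alpha$ are complex exponentials, $\check p_{\alpha\alpha'}(h)=\int e^{i\omega^\top h}p_{\alpha\alpha'}(\omega)d\omega$, and $|p_{\alpha\alpha'}(\omega)|\le c_{\alpha\alpha'}\langle\omega\rangle^{-2s}$. The numbers $c_{\alpha\alpha'}$ decrease faster than any power of $|\alpha|+|\alpha'|$. Termwise differentiation gives a similar series for $G_\theta$.

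The $C^\beta$ norms of $e_\alpha(\theta)$, and their Lipschitz constants in $\theta$, grow polynomially in $\alpha$. Convolution with $\check p_{\alpha\alpha'}$ maps $H^{-s}$ to $H^s$ with norm $O(c_{\alpha\alpha'})$. Summation proves (a).

Since $2s>Q$, we also have $\|\check p_{\alpha\alpha'}\|_\infty\lesssim c_{\alpha\alpha'}$. Convolution with it therefore has norm $O(c_{\alpha\alpha'})$ in $C^\beta$ on functions supported in $\operatorname{supp}\zeta$. Summation proves (b). ∎

**Lemma 2.** *At the true $\theta$, $Z(\theta)$ has mean zero, and $\operatorname{Var}\langle y,Z(\theta)\rangle\lesssim\|y\|^2/(Nm)$ for nonrandom $y$. Moreover $E\|Z(\theta)\|^2\lesssim H^Q/(Nm)$, and if $H>K_*$,*
$$E\|Z(\theta)\|^2\lesssim N^{-1}m^{-\nu/s}+H^Q/(Nn).$$

*Proof.* Define $Wb_l=(w_l^{-2s}+n^{-1})^{1/2}b_l$, and identify kernels with operators. We first show that
$$\operatorname{Var}U(g)\lesssim N^{-1}\|WgW\|_{HS}^2.\tag{S3}$$
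We may assume $g$ symmetric. Given the surfaces in a pair, the $V_l$ are independent and identically distributed with mean $f(t)dt$, where $f=(f_i-f_{i'})/\sqrt2\sim GP(0,k_\theta)$. If $N=1$, take $f=f_1$. The conditional mean of (1) is $\langle f,gf\rangle$, whose variance is $2\|C_\theta^{1/2}gC_\theta^{1/2}\|_{HS}^2$.

By Hoeffding's variance formula, the expected conditional variance is at most a constant times
$$n^{-1}E\Big(\int gf\,dV_1\Big)^2+n^{-2}E\Big(\iint g\,dV_1dV_2\Big)^2\lesssim n^{-1}\|gC_\theta^{1/2}\|_{HS}^2+n^{-2}\|g\|_{HS}^2.$$
The last step conditions on the design and uses Cauchy–Schwarz and Gaussian fourth moments. Lemma 1(a) gives $C_\theta\lesssim W^2$ as quadratic forms, and $n^{-1}\le W^2$. Averaging over the pairs proves (S3). In particular,
$$\operatorname{Var}U(v\otimes\zeta)\lesssim N^{-1}\|Wv\|^2.\tag{S4}$$

Now let $v=\sum_Ic_I\psi_I$. The supports are disjoint, so $\|v\|^2\lesssim L^Q\sum c_I^2$. Integrating by parts $d$ times gives $\|v\|_{H^{-d}}^2\lesssim L^{Q-2d}\sum c_I^2$. By interpolation and $n\asymp L^{2s}$, the map $\mathcal B:(c_I)\mapsto L^\nu Wv$ is bounded from $\ell^2$ to $L^2$.

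For $g=L^{2\nu}\sum c_I\psi_I\otimes\psi_I$ we have $WgW=\mathcal B\operatorname{diag}(c_I)\mathcal B^*$, so $\operatorname{Var}U(g)\lesssim N^{-1}\sum c_I^2$. Taking $c_I=\int_Iy$ and using $L^Q\asymp m$ gives $\operatorname{Var}\langle y,\hat q\rangle\lesssim\|y\|^2/(Nm)$. Hence the second component of $Z(\theta)$ has expected squared norm $O(K^Q/(Nm))$.

For $n\ge n_0$, the first component vanishes unless $H>K=K_*$. In that case $w_l^{-2s}+n^{-1}\le2/m$ for $w_l>K$, so (S4) gives the variance bound. It also bounds the expected squared norm by a constant times
$$N^{-1}\sum_{K_*<w_l\le H}(w_l^{-2s}+n^{-1})\lesssim N^{-1}K_*^{-2\nu}+H^Q/(Nn).$$
Since $K_*^{-2\nu}=K_*^Q/m=m^{-\nu/s}$ and $m\le n$, the claims follow. For $n<n_0$ they follow directly from (S4), because $m\asymp n\asymp1$. ∎

Let $\chi(z)=z^\nu$ if $\nu$ is not an integer, and $\chi(z)=z^\nu\log z$ otherwise. The generalized Fourier transforms of these power laws (Wendland 2005, Theorems 8.16 and 8.17) give, for $\psi\in\mathcal D$,
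$$\int c_0|S|^{1/2}(\eta^\top S\eta)^{-s}\Big\{\int e^{i\eta^\top(x-y)}\psi(y)dy\Big\}d\eta=\int\Gamma_S(x-y)\psi(y)dy,\tag{S5}$$
where $\Gamma_S(h)=c_\nu\chi(h^\top S^{-1}h)$ and $c_\nu\ne0$. Write $\Gamma_S'$ for the derivative in $S$. We need the following fact.

**(P)** *Neither $\Gamma_S'B$ with $B\ne0$, nor $\Gamma_S-\Gamma_{S'}$ with $S\ne S'$, agrees with a polynomial on a nonempty open set.*

Both functions are real analytic on $\mathbb R^Q\setminus\{0\}$, which is connected because $Q\ge2$. Agreement would therefore extend to that whole set. On a suitable line through the origin, with coordinate $x$, each function equals $c|x|^{2\nu}$ for noninteger $\nu$, or $x^{2\nu}(c\log|x|+c')$ for integer $\nu$, with $c\ne0$. Neither is a polynomial, which proves (P).

In the next two lemmas, $L$ is an arbitrary power of two. For $\psi\in\mathcal D$ and $t=t_I+x/L$ in the closed cube $I$, put
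$$\Phi_\theta(t)=L^{2\nu}\int G_\theta(t,t')\psi_I(t')dt'.$$

**Lemma 3.** *Fix $\psi\in\mathcal D$ and $\gamma\in(2\nu,\beta]$. Uniformly in $\theta,\theta',L,I$ and $t$, we have $|\Phi_\theta(t)|\lesssim1$ and $|\Phi_\theta(t)-\Phi_{\theta'}(t)|\lesssim\|\delta\|_{C^\gamma}$. As $L\to\infty$, uniformly in $\theta,I,t$,*
$$\Phi_\theta(t)=\tfrac12\int\Gamma'_{\theta(t)}(x-y)\psi(y)dy+o(1).$$

*Proof.* The function $t'\mapsto\partial_1p(\theta(t),\theta(t'),\omega)e^{i\omega^\top(t-t')}$ has uniform norm $O(\langle\omega\rangle^{-2s})$ and $C^\gamma$ norm $O(\langle\omega\rangle^{\gamma-2s})$. Since $\psi_I$ annihilates polynomials of degree less than $d$, Taylor's theorem bounds its integral against $\psi_I$ by a constant times
$$\langle\omega\rangle^{-2s}\min\{1,(\langle\omega\rangle/L)^\gamma\}.$$
The integral of this over $\omega$ is $O(L^{-2\nu})$, because $\gamma>2\nu$. The same argument applies to the difference between $\theta$ and $\theta'$, with the extra factor $\|\delta\|_{C^\gamma}$.

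For $1/L\le\epsilon<1$, the same bound shows that the regions $|\omega|\le\epsilon L$ and $|\omega|\ge L/\epsilon$ contribute $O(\epsilon^{\gamma-2\nu}+\epsilon^{2\nu})$ to $\Phi_\theta$. On the remaining region, put $\omega=L\eta$. There, for $t'\in I$, the quantity $L^{2s}\partial_1p(\theta(t),\theta(t'),L\eta)$ differs uniformly by $o(1)$ from half the derivative of $c_0|S|^{1/2}(\eta^\top S\eta)^{-s}$ at $S=\theta(t)$. The factor one half comes from the symmetry of $p$. Let $L\to\infty$, then $\epsilon\to0$, and use the derivative of (S5) in $S$. ∎

## S2 A Stability Inequality

Write $\Delta u=u_\theta-u_{\theta'}$ and $\Delta q=q_\theta-q_{\theta'}$.

**Lemma 4.** *The finite families of $\zeta$ and $\psi$, and the constant $c_*$, can be chosen so that for all $\theta,\theta'\in\Theta(2R)$,*
$$\|\delta\|\lesssim\|(1-P_K)\Delta u\|+\|\Pi_D\Delta q\|\qquad\text{if }K\ge0,\ \ c_*(K+1)\le D\le L,\tag{S6}$$
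$$\|\delta\|\lesssim\|\Delta u\|\lesssim\|k_\theta-k_{\theta'}\|\lesssim\|\delta\|.\tag{S7}$$

*Proof.* The last two inequalities in (S7) follow from Cauchy–Schwarz and (S1).

*Step 1: choice of the $\psi$.* Let $\Lambda_\psi(S)=\iint\psi(x)\Gamma_S(x-y)\psi(y)dxdy$. Consider the compact set of triples $(S,S',B)$ with $S,S'$ admissible, $\|B\|_F=1$ and $S-S'=\|S-S'\|_FB$. For each triple, some $\psi\in\mathcal D$ satisfies
$$\int_0^1\Lambda_\psi'(S'+\tau(S-S'))B\,d\tau\ne0.$$
To see this, let $\Gamma=\Gamma_S'B$ if $S=S'$, and $\Gamma=\Gamma_S-\Gamma_{S'}$ otherwise. If no such $\psi$ existed, then by polarization $\iint\psi(x)\Gamma(x-y)\psi'(y)dxdy=0$ for all $\psi,\psi'\in\mathcal D$, since $\Gamma$ is even. All derivatives of $\Gamma$ of order $2d$ would then vanish on $(-1,1)^Q$, contradicting (P).

By continuity and compactness, finitely many $\psi$ serve all triples. The vector $\Lambda=(\Lambda_\psi)$ therefore satisfies
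$$|\Lambda(S)-\Lambda(S')|\gtrsim\|S-S'\|_F.\tag{S8}$$

*Step 2: local variations control local averages.* By (S1), each component of $\Delta q$ equals $2\int_0^1\!\int\psi_I\Phi_{\theta_\tau}\delta\,dt\,d\tau$ on $I$. By Lemma 3, replacing $\delta$ by $\Pi_D\delta$ here costs at most a constant times the average of $|\delta-\Pi_D\delta|$ over $I$.

The functions $\theta_\tau$ are uniformly Lipschitz. Hence Lemma 3 also gives $2\int\psi_I\Phi_{\theta_\tau}=\Lambda_\psi'(\theta_\tau(t))+o(1)$ for every $t$ in the cube of side $1/D$ containing $I$. The remainder tends to zero as $D\to\infty$, uniformly in $L\ge D$. Average over that cube, and then replace $\Pi_D\delta(t)$ by $\delta(t)$. We obtain
$$\|\Pi_D\Delta q-\{\Lambda(\theta)-\Lambda(\theta')\}\|\lesssim\|\delta-\Pi_D\delta\|+o(1)\|\delta\|.$$
By (S8), there is $D_0$ such that
$$\|\delta\|\lesssim\|\Pi_D\Delta q\|+\|\delta-\Pi_D\delta\|\qquad(D_0\le D\le L).\tag{S9}$$

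*Step 3: choice of the $\zeta$.* For every $\theta$, $t\in\mathcal T$ and $B\ne0$, the function $G_\theta(t,\cdot)B$ is not identically zero. Otherwise $\Phi_\theta(t)B=0$ for all $\psi$ and $L$, where $t=t_I+x_L/L$. Along a subsequence, $x_L\to x\in\mathcal T$. Lemma 3 then gives $\int\Gamma'_{\theta(t)}(x-y)B\,\psi(y)dy=0$ for all $\psi\in\mathcal D$. Thus $\Gamma'_{\theta(t)}B$ is a polynomial on $x-\mathcal T^\circ$, contradicting (P).

By compactness in $(\theta,t,B)$, with $\|B\|_F=1$, there are finitely many $\zeta$ such that the linear maps
$$M_\theta(t):B\mapsto\Big(\int G_\theta(t,t')B\,\zeta(t')dt'\Big)_\zeta$$
are uniformly bounded below.

*Step 4: covariances control oscillations.* By (S1), $\Delta u=\bar M\delta+\mathcal R$, where $\bar M=\int_0^1M_{\theta_\tau}d\tau$ and $\mathcal R$ comes from the second term of $\dot k$. Lemma 1 and $\beta>s>1$ give $\|\bar M\|_{C^1}\lesssim1$ and $\|\mathcal R\|_{H^1}\lesssim\|\delta\|$.

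Suppose $\|\delta\|_\infty\le\epsilon_0$ for a small constant $\epsilon_0$. Then $\bar M$ is uniformly bounded below, so $\bar M^+=(\bar M^\top\bar M)^{-1}\bar M^\top$ is bounded in $C^1$, and
$$\delta=\bar M^+(P_K\Delta u-\mathcal R)+\bar M^+(1-P_K)\Delta u.$$
By (2), the first term has $H^1$ norm $O((K+1)\|\delta\|)$. The Poincaré inequality on each cube gives
$$\|\delta-\Pi_D\delta\|\lesssim\frac{K+1}D\|\delta\|+\|(1-P_K)\Delta u\|.\tag{S10}$$
If instead $\|\delta\|_\infty>\epsilon_0$, the Lipschitz bound on $\delta$ gives $\|\delta\|\gtrsim1\gtrsim\|\delta\|_{H^1}$, and (S10) holds again.

*Step 5: conclusion.* Insert (S10) into (S9), and take $c_*\ge D_0$ large enough to absorb the term in $\|\delta\|$. This proves (S6).

Now apply (S6) with $K=0$ and with $D=L$ a fixed power of two exceeding $c_*$. Add the finitely many $\psi_I$ at this level to the family of $\zeta$. This preserves (S6), and gives $\|\Delta q\|\lesssim\|\Delta u\|$ at that level. The first inequality of (S7) follows. ∎

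## S3 Tools for the Lower Bounds

In all lower bounds we take $\mu=0$. Let $\mathrm{KL}(\delta)$ be the Kullback–Leibler divergence of the law of the data at $S_0+\delta$ from the law at $S_0$. The reduction to a Hilbert–Schmidt norm below is standard; compare Munk & Schmidt-Hieber (2010a, Lemma 2.1).

**Lemma 5.** *Suppose $\|\delta\|_{C^\beta}$ is smaller than a suitable constant.*

*(a) $\mathrm{KL}(\delta)\lesssim Nm\|\delta\|_{C^\beta}^2$.*

*(b) If the derivatives of $\delta$ of each order $i=0,\dots,d$ are uniformly $O(aK^i)$, where $a\le1\le K$, then $\mathrm{KL}(\delta)\lesssim Na^2\min(n,m+K^{2s})$.*

*Proof.* Condition on the design $(T_l)$ of one surface. Let $\Psi_0$ and $\Psi$ be the covariance matrices of its observations at $S_0$ and at $\theta=S_0+\delta$. Put
$$\Xi=\Psi_0^{-1/2}(\Psi-\Psi_0)\Psi_0^{-1/2},\qquad\mathcal Ev=\Psi_0^{-1/2}(v(T_l))_l.$$
The spectral density at $S_0$ is of order $\langle\omega\rangle^{-2s}$, so $\|\sum c_l\delta_{T_l}\|_{H^{-s}}^2\lesssim c^\top\Psi_0c$. By duality, $|\mathcal Ev|\lesssim\|v\|_{H^s}$ for every design. Since $\Psi_0\succeq\sigma_\varepsilon^2I_n$, we also have $E|\mathcal Ev|^2\lesssim n\|v\|^2$.

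Put $v_\alpha=e_\alpha(\theta)-e_\alpha(S_0)$. By (S2),
$$(k_\theta-k_{S_0})(t,t')=\sum_{\alpha,\alpha'}\{v_\alpha(t)e_{\alpha'}(\theta(t'))+e_\alpha(S_0)v_{\alpha'}(t')\}\check p_{\alpha\alpha'}(t-t').$$
Up to transposition, each resulting term of $\Xi$ is the operator $v\mapsto\mathcal E(v_\alpha v)$ on $H^s$, composed with an operator from $\mathbb C^n$ to $H^s$. The norm of the latter decreases rapidly in $(\alpha,\alpha')$, uniformly over designs. Hence $\|\Xi\|_{op}\lesssim\|\delta\|_{C^\beta}$, and we may assume $\|\Xi\|_{op}\le1/2$. As $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Gaussian divergence formula gives
$$\mathrm{KL}(\delta)\le NE\|\Xi\|_{HS}^2.\tag{S11}$$

By (2), $(w_l^{-s}b_l)$ is a Riesz basis of $H^s$. The triangle and Cauchy–Schwarz inequalities therefore give, for some rapidly decreasing $c_\alpha$,
$$E\|\Xi\|_{HS}^2\lesssim\sum_\alpha c_\alpha\sum_lw_l^{-2s}\min\{\|v_\alpha b_l\|_{H^s}^2,\ n\|v_\alpha\|_\infty^2\}.$$
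We suppress polynomial factors in $\alpha$. In case (b), $\|v_\alpha\|_\infty\lesssim a$, and the chain and Leibniz rules give $\|v_\alpha b_l\|_{H^d}\lesssim a(w_l+K)^d$. Interpolation gives $\|v_\alpha b_l\|_{H^s}\lesssim a(w_l+K)^s$. In case (a), the uniform and $H^s$ bounds hold with $a=\|\delta\|_{C^\beta}$ and $K=1$.

Finally, $\sum_lw_l^{-2s}<\infty$ and $\sum_l\min(1,nw_l^{-2s})\asymp m$, so
$$\sum_lw_l^{-2s}\min\{(w_l+K)^{2s},n\}\lesssim\min(n,m+K^{2s}).\qquad∎$$

We use the perturbation expansion of an isolated simple eigenvalue (Kato 1995). If $\lambda_j$ has gap at least $\kappa$, and $C_\theta$ is perturbed by a symmetric kernel $\Delta$ with $\|\Delta\|\le\kappa/4$, the perturbed eigenpair is
$$\lambda_j+\langle\phi_j,\Delta\phi_j\rangle+O(\|\Delta\|^2),\qquad\phi_j+\mathcal S\Delta\phi_j+O(\|\Delta\|^2).\tag{S12}$$
Here $\mathcal S$ equals $(\lambda_j-C_\theta)^{-1}$ on $\phi_j^\perp$ and vanishes on $\phi_j$. For two covariance kernels, both changes are $O(\|\Delta\|)$ without the smallness condition (Bosq 2000, Lemmas 4.2 and 4.3).

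**Lemma 6.** *Under (A3), let $\phi_j$ be the eigensurface at $S_0$, and put $z_B(t)=\int G_{S_0}(t,t')B\,\phi_j(t')dt'$. There are a symmetric matrix $B$ and a closed cube $\mathcal O\subset\mathcal T^\circ$ on which $\phi_jz_B$ has no zero.*

*Proof.* Both functions are continuous. It suffices to rule out that every $z_B$ vanishes on a ball where $\phi_j\ne0$.

A linear change of variables reduces the calculation to $S_0=I_Q$; the shape of the domain plays no role. Extend $\phi_j$ by zero, and apply a constant multiple of the Fourier multiplier $\langle\omega\rangle^{-2s-2}$. This gives $y\in H^{2s+2}(\mathbb R^Q)$, three times continuously differentiable, with $y-\operatorname{tr}\nabla^2y=\lambda_j\phi_j$ on the domain. Differentiating $p$ gives
$$2z_B=\tfrac12\operatorname{tr}(B)\,\lambda_j\phi_j+s\operatorname{tr}(B\nabla^2y).$$
If this vanishes on the ball for all $B$, then $\nabla^2y=\varrho I_Q$ there, with $\varrho=-\lambda_j\phi_j/(2s)$. For $i\ne l$ we get $\partial_l\varrho=\partial_i(\partial_i\partial_ly)=0$. Since $Q\ge2$, $\varrho$ is constant. Then $y=(Q-2s)\varrho$ is constant, so $\varrho=0$, a contradiction. ∎

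**Lemma 7.** *Let $\tau\mapsto\theta_\tau$ be a curve in the parameter class with $\theta_0=S_0$, differentiable at zero in $C^\beta$. Then $(Nm)^{-1/2}$ is a lower bound for each of $\theta,k,\lambda_j,\phi_j$ whose derivative at zero is nonzero. If $\phi_j$ has nonzero derivative, $n^{-1/2}+(Nm)^{-1/2}$ is a lower bound for $\xi_j$. The statements about the $j$-th component assume (A3).*

*Proof.* Take $a=c(Nm)^{-1/2}$ with $c$ small, and let $\mathbb P_0,\mathbb P_1$ be the laws at $\theta_0,\theta_a$. By Lemma 5(a) and Pinsker's inequality, the two laws of the data are within $0.1$ in total variation. The targets differ by order $a$, which proves the first assertion.

For the score, first work at $S_0$. Given the data and $f_1-\xi_j\phi_j$, the variable $\xi_j$ is normal with variance
$$\Big\{\lambda_j^{-1}+\sigma_\varepsilon^{-2}\sum_l\phi_j(T_{1l})^2\Big\}^{-1}\gtrsim n^{-1}.$$
So $n^{-1/2}$ is a lower bound, and it remains to treat the case where $a\sqrt n$ exceeds a large constant.

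Let $\phi^0,\phi^1$ be the two eigensurfaces, with aligned signs, and put $X^i=n^{-1}\sum_lY_{1l}\phi^i(T_{1l})$. Under either law, $X^i=\langle f_1,\phi^i\rangle+O_p(n^{-1/2})$. The operator $C_{S_0}$ is injective, and $(\phi^1-\phi^0)/a$ has a nonzero limit as $a\to0$. Under $\mathbb P_0$, both $\langle f_1,\phi^1\pm\phi^0\rangle$ are therefore normal with standard deviation $\gtrsim a$. For a small constant $c'$, it follows that
$$\mathbb P_0\big(\big||X^1|-|X^0|\big|>4c'a\big)\ge0.9,\qquad\mathbb P_i(|X^i-\xi_j|\le c'a)\ge0.9.$$
Suppose an estimator $\check\xi$ had error at most $c'a$ with probability at least $0.9$ under both laws. Then $\big||\check\xi|-|X^i|\big|\le2c'a$ would have $\mathbb P_0$-probability at least $0.8$ for $i=0$, and at least $0.7$ for $i=1$. Both events would hold with probability at least $0.5$, contradicting the first bound. ∎

## S4 Proof of Theorem 1

*Upper bounds.* Since $\|Z(\hat\theta)\|\le\|Z(\theta)\|$, we have $\|Z(\hat\theta)-Z(\theta)\|\le2\|Z(\theta)\|$. Apply (S6) if $n\ge n_0$, and (S7) otherwise. Bounding $(1-P_H)(u_{\hat\theta}-u_\theta)$ by (2) and Lemma 1(b) gives
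$$\|\hat\theta-\theta\|\lesssim\|Z(\theta)\|+H^{-\beta}\|\hat\theta-\theta\|_{C^\beta}.\tag{S13}$$
Put $K_1=(Nm)^{1/(2\beta+Q)}$. The minimum in the definition of $r_{N,n}^2$ equals $\min(K_1,K_*)^Q/(Nm)$. With the stated $H$, Lemma 2 and (S13) therefore give $E\|\hat\theta-\theta\|^2\lesssim r_{N,n}^2$. The bounds for $A,k,\lambda_j,\phi_j$ follow from (S7) and the perturbation bounds.

For the score, let $\bar V=n^{-1}\sum_l\{Y_{1l}-\mu(T_{1l})\}\delta_{T_{1l}}$. Then $E\|\bar V-f_1\|_{H^{-s}}^2\lesssim n^{-1}\sum_lw_l^{-2s}\lesssim n^{-1}$. Lemma 1(a) and $\hat\lambda_j\ge\kappa$ give $\|\hat\phi_j\|_{H^s}\lesssim1$. Thus
$$|\hat\xi_j-\xi_j|\lesssim\|\bar V-f_1\|_{H^{-s}}+\|f_1\|\,\|\hat\phi_j-\phi_j\|,\tag{S14}$$
which gives the stated bound.

*Lower bounds.* Take $B$ and $\mathcal O$ from Lemma 6. For $A$ and $k$ alone, any $B\ne0$ and any cube will do. Fix a nonzero $\zeta_0\in C_c^\infty(\mathcal T^\circ)$ with integral zero.

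Let $K$ be a power of two exceeding a large constant $K_0$. There are $M\asymp K^Q$ dyadic cubes $t_i+\mathcal T/K$ inside $\mathcal O$. For $e\in\{0,1\}^M$, set
$$h_e=\sum_ie_i\zeta_0(K(\cdot-t_i)),\qquad\theta_e=S_0+ah_eB,$$
where
$$a^2=c\min\Big\{K^{-2\beta},\ \frac{K^Q}{N\min(n,m+K^{2s})}\Big\}.$$
For small $c$, all $\theta_e$ belong to the class, and Lemma 5(b) gives $\mathrm{KL}(ah_eB)\lesssim cM$.

The Varshamov–Gilbert lemma gives at least $2^{M/8}$ vectors $e$ besides $e=0$, all at mutual Hamming distance at least $M/8$. For any two of these vectors, $h=h_e-h_{e'}$ satisfies $\|h\|\asymp1$. By (S7), the corresponding $A$ and $k$ are separated by order $a$.

For the eigensurfaces, note that $k_{\theta_e}-k_{S_0}=a\dot k_{S_0}[h_eB]+O(a^2)$ uniformly. Also $\|\mathcal Sv\|\ge\lambda_1^{-1}\|v-\langle v,\phi_j\rangle\phi_j\|$. So (S1) and (S12) give
$$\|\phi_j(\theta_e)-\phi_j(\theta_{e'})\|\ge\lambda_1^{-1}a\|z_Bh+\mathcal Kh\|-O(a^2).$$
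Here $\mathcal K$ is a fixed compact operator on $L^2$, which collects the second term of $\dot k$ and the projection onto $\phi_j$.

We have $\Pi_Kh=0$, and $\|\mathcal K(1-\Pi_K)\|_{op}\to0$ as $K\to\infty$. Moreover $|z_B|$ is bounded below on $\mathcal O$. For large $K_0$ and small $c$, the eigensurfaces are therefore separated by order $a$. All are close to $\phi_j(S_0)$, so a change of sign does not reduce their distances.

We now use Theorem 2.5 of Tsybakov (2009). It states that half the minimal separation is a lower bound when there are at least two alternatives, and their average divergence from the null is at most a fixed fraction, less than $1/8$, of the logarithm of their number. Hence $a$ is a lower bound for $A$, $k$ and $\phi_j$.

Taking $K\asymp\min(K_1,K_*)$ gives $a^2\gtrsim\min(K_1,K_*)^Q/(Nm)$. Taking $K\asymp(Nn)^{1/(2\beta+Q)}$ gives $a^2\gtrsim(Nn)^{-2\beta/(2\beta+Q)}$. Both target values of $K$ are at least one, so rounding up to a power of two above $K_0$ changes only constants. The larger of the two bounds is of order $r_{N,n}^2$. ∎

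## S5 Proof of Theorem 2

*Lower bounds.* Apply Lemma 7 to $\theta_\tau=S_0+\tau hB$, with $B$ and $\mathcal O$ from Lemma 6. If $h\ge0$ is a nonzero smooth function supported in $\mathcal O$, the derivative of $\lambda_j$ is $2\int h\phi_jz_B\ne0$. If $h$ is a nonzero $h_e$ from Section S4, with $K$ fixed and large, the derivative of $\phi_j$ is nonzero.

*The corrected estimator.* We use the one-step idea of semiparametric estimation (Bickel et al. 1993). Write $\mathcal N=Nm$ and $\gamma=\beta-Q>2\nu$. Let $\hat\theta$ be the estimator of Theorem 1. From now on, $Z$, $K$ and $D$ refer to (3) with the new value $H=\mathcal N^{1/(2\beta)}$.

Let $J_\theta$ be the derivative of $\theta\mapsto((1-P_K)u_\theta,\Pi_Dq_\theta)$, with the second component omitted if $n<n_0$. By (S1) and Lemma 3, it extends to an operator on $L^2$ with
$$\|J_\theta\|_{op}\lesssim1,\qquad\|J_\theta-J_{\theta'}\|_{op}\lesssim\|\theta-\theta'\|_{C^\gamma}.$$
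For $\delta\in C^\beta$, apply Lemma 4 to $\theta+\tau\delta\in\Theta(2R)$ and $\theta$, and let $\tau\to0$. This gives $\|J_\theta\delta\|\gtrsim\|\delta\|$, which extends to $L^2$ by density. Hence $J_\theta^+=(J_\theta^*J_\theta)^{-1}J_\theta^*$ satisfies the same two displayed bounds. Define
$$\hat\delta=J_{\hat\theta}^+Z(\hat\theta),\qquad\tilde k=k_{\hat\theta}+\dot k_{\hat\theta}[\hat\delta].$$
Let $(\tilde\lambda_j,\tilde\phi_j)$ be the $j$-th eigenpair of $\tilde k$. If $\tilde k$ has fewer than $j$ positive eigenvalues, use $(\hat\lambda_j,\hat\phi_j)$.

*Expansion.* Put $\delta=\theta-\hat\theta$. By (2) and Lemma 1(b),
$$Z(\hat\theta)=Z(\theta)+J_{\hat\theta}\delta+O(\|\delta\|_{C^\gamma}\|\delta\|+H^{-\beta}).$$
Consequently, in $L^2$,
$$\hat\delta-\delta=J_\theta^+Z(\theta)+O\big\{\|\delta\|_{C^\gamma}(\|Z(\theta)\|+\|\delta\|)+\mathcal N^{-1/2}\big\}.\tag{S15}$$
Theorem 1 gives $\|\delta\|=O_p(\mathcal N^{-\beta/(2\beta+Q)})$. With Lemma 2, this yields
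$$\|Z(\theta)\|+\|\delta\|=O_p(\mathcal N^{-1/2+Q/(4\beta)}).$$
Since $\|\delta\|_{C^\beta}\le2R$, the Gagliardo–Nirenberg inequality gives
$$\|\delta\|_{C^\gamma}\lesssim\|\delta\|^{(\beta-\gamma)/(\beta+Q/2)}=O_p\big(\mathcal N^{-2\beta Q/(2\beta+Q)^2}\big)=O_p(\mathcal N^{-Q/(4\beta)}).$$
The last step uses $8\beta^2\ge(2\beta+Q)^2$, which holds because $\beta\ge5Q/4$.

The remainder in (S15) is thus $O_p(\mathcal N^{-1/2})$. Using (S1) and the Lipschitz property of $G_\theta$ in the same way, we obtain
$$\tilde k-k_\theta=\dot k_\theta[J_\theta^+Z(\theta)]+O_p(\mathcal N^{-1/2}).$$
In particular, $\|\tilde k-k_\theta\|^2=O_p(\mathcal N^{-1+Q/(2\beta)})=O_p(\mathcal N^{-1/2})$.

*Conclusion.* By (S12), both $\tilde\lambda_j-\lambda_j$ and $\tilde\phi_j-\phi_j$ equal a nonrandom, uniformly bounded linear map applied to $Z(\theta)$, plus $O_p(\mathcal N^{-1/2})$. The variance bound in Lemma 2 gives $\tilde\lambda_j-\lambda_j=O_p(\mathcal N^{-1/2})$.

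For the score, compute $\tilde\phi_j$ from surfaces $2,\dots,N$ and use it in (4). It has unit norm and is independent of the first surface and its observations. The resulting estimator therefore equals $\langle f_1,\tilde\phi_j\rangle+O_p(n^{-1/2})$. Conditionally on $f_1$, the linear part of $\langle f_1,\tilde\phi_j-\phi_j\rangle$ has mean zero and variance $O(\|f_1\|^2/\mathcal N)$ by Lemma 2. Its remainder is $O_p(\mathcal N^{-1/2})$. ∎

## S6 Proof of Theorem 3

By (5), the last term of (S13) is absorbed by the left side when $H$ is a large constant. Lemma 2 then gives $E\|\hat\theta-\theta\|^2\lesssim(Nm)^{-1}$. The other upper bounds follow from (S7), the perturbation bounds and (S14). The lower bounds are given by Lemma 7. ∎

## S7 Proof of Theorem 4

*Upper bound.* Regard $(\sigma,S)$ as the local parameter, and multiply $p$ by $\sigma\sigma'$. Lemma 1, (S3), (S4) and Lemma 3 hold with the same proofs, with $\sigma^2\Gamma_S$ in place of $\Gamma_S$. Lemma 4 needs two additions.

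First, add to $q$ the component $\langle\zeta_I,C\zeta_I\rangle$, where $C$ is the covariance operator, $\zeta\in C_c^\infty(\mathcal T^\circ)$ has integral one, and $\zeta_I$ is scaled like $\psi_I$. The corresponding function $\int G(t,t')\zeta_I(t')dt'$ is bounded and converges uniformly to $G(t,t)$. This is half the derivative of $\sigma^2$ with respect to the local parameter. Step 2 thus applies with $(\sigma^2,\sigma^2\Lambda(S))$ in place of $\Lambda(S)$, and this map satisfies the analogue of (S8).

Second, suppose in Step 3 that $G(t,\cdot)$ annihilates a direction $(b,B)$. Evaluating at $t'=t$ gives $\sigma(t)b=0$, so $b=0$. The earlier argument then gives $B=0$.

Steps 4 and 5 are unchanged, so (S7) holds for the pair $(\sigma,\theta)$. For every $n$, minimize $\|P_H(\hat u-u_{\sigma',\theta'})\|$ over the class, with $H=(Nn)^{1/(2\beta+Q)}$. The argument for (S13), together with (S4), bounds the mean squared errors by a constant times $N^{-1}+H^Q/(Nn)+H^{-2\beta}$. This is the stated rate.

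*Lower bound.* The term $(Nn)^{-\beta/(2\beta+Q)}$ follows from Theorem 1. For the other term we use the curve of equivalent Matérn laws of Zhang (2004), namely $\theta_\tau=(1+\tau)S_0$ and $\sigma_\tau^2=(1+\tau)^\nu$. Its spectral density is
$$c_0|S_0|^{1/2}\{(1+\tau)^{-1}+\omega^\top S_0\omega\}^{-s},$$
which differs from its value at $\tau=0$ by $O(|\tau|\langle\omega\rangle^{-2s-2})$. The difference of the covariance operators therefore maps $H^{-s}$ to $H^{s+2}$ with norm $O(|\tau|)$.

For $Q\le3$, the embedding of $H^{s+2}$ in $H^s$ is Hilbert–Schmidt, because $\sum_lw_l^{-4}<\infty$. In the notation of Lemma 5, $\|\Xi\|_{HS}\lesssim|\tau|$ for every design. As in (S11), the divergence is $O(N\tau^2)$ for small $\tau$. Both $A$ and $k$ have nonzero derivative along the curve, so the two-point argument with $\tau=cN^{-1/2}$ completes the proof. ∎

## References

Anderes, E. & Chatterjee, S. (2009), Consistent estimates of deformed isotropic Gaussian random fields on the plane, *Annals of Statistics* 37, 2324–2350.

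Anderes, E. & Stein, M. L. (2011), Local likelihood estimation for nonstationary random fields, *Journal of Multivariate Analysis* 102, 506–520.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. & Wellner, J. A. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press.

Bosq, D. (2000), *Linear Processes in Function Spaces*, Springer.

Cai, T. T. & Yuan, M. (2011), Optimal estimation of the mean function based on discretely sampled functional data: phase transition, *Annals of Statistics* 39, 2330–2355.

Castruccio, S. (2026), Efficient estimation for Gaussian fields under infill asymptotics: a unified theory, arXiv:2612.19977.

Cohen, A., Daubechies, I. & Vial, P. (1993), Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis* 1, 54–81.

Coifman, R. R. & Meyer, Y. (1978), *Au delà des opérateurs pseudo-différentiels*, Astérisque 57.

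Hall, P., Müller, H.-G. & Wang, J.-L. (2006), Properties of principal component methods for functional and longitudinal data analysis, *Annals of Statistics* 34, 1493–1517.

Higdon, D., Swall, J. & Kern, J. (1999), Non-stationary spatial modeling, *Bayesian Statistics* 6, 761–768.

Istas, J. & Lang, G. (1997), Quadratic variations and estimation of the local Hölder index of a Gaussian process, *Annales de l'Institut Henri Poincaré B* 33, 407–436.

Kato, T. (1995), *Perturbation Theory for Linear Operators*, Springer.

Konzen, E., Shi, J. Q. & Wang, Z. (2019), Modeling function-valued processes with nonseparable and/or nonstationary covariance structure, arXiv:1903.09981.

Lin, Z. & Wang, J.-L. (2022), Mean and covariance estimation for functional snippets, *Journal of the American Statistical Association* 117, 348–360.

Munk, A. & Schmidt-Hieber, J. (2010a), Lower bounds for volatility estimation in microstructure noise models, arXiv:1002.3045.

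Munk, A. & Schmidt-Hieber, J. (2010b), Nonparametric estimation of the volatility function in a high-frequency model corrupted by noise, *Electronic Journal of Statistics* 4, 781–821.

Paciorek, C. J. & Schervish, M. J. (2006), Spatial modelling using a new class of nonstationary covariance functions, *Environmetrics* 17, 483–506.

Tang, W., Zhang, L. & Banerjee, S. (2021), On identifiability and consistency of the nugget in Gaussian spatial process models, *Journal of the Royal Statistical Society B* 83, 1044–1070.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Wang, J., Wong, R. K. W. & Zhang, X. (2022), Low-rank covariance function estimation for multidimensional functional data, *Journal of the American Statistical Association* 117, 809–822.

Wendland, H. (2005), *Scattered Data Approximation*, Cambridge University Press.

Yan, S. & Yao, F. (2026), Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

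Yao, F., Müller, H.-G. & Wang, J.-L. (2005), Functional data analysis for sparse longitudinal data, *Journal of the American Statistical Association* 100, 577–590.

Zhang, H. (2004), Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics, *Journal of the American Statistical Association* 99, 250–261.
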